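# When Does Random-Message Security Imply Semantic Security on the Wiretap Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bellare and Tessaro obtain semantically secure wiretap encryption from a reduction: over a symmetric binary-input channel, a separable, message-linear scheme that hides a random message hides every message. We ask on which finite memoryless channels this reduction is true.

For separable, message-linear schemes, it is true exactly when the channel is invariant under XOR translations of its input. On any other channel, such a scheme can reveal any prescribed function of the message and essentially nothing else.

For fully linear schemes (coset codes) we prove a zero-one law. Either the semantic advantage is always at most a constant times the fourth root of the random-message advantage, or linear schemes can expose any prescribed set of messages while hiding all others. The second case holds exactly when some one-bit linear scheme satisfies an explicit inequality. It contains every asymmetric channel with two inputs and two outputs, almost every channel with at least two outputs, and a symmetric channel with $l$-bit inputs for each $l\ge2$. The last example answers a question of Bellare and Tessaro in the negative.

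Symmetry is nevertheless not necessary for linear schemes. A binary erasure channel with two unequal erasure probabilities is in the first case when both are at most $1/2$, and in the second when both are at least $1/2$.

# 1 Introduction

A wiretap scheme [17, 6] is much easier to analyze on a uniformly random message than on one chosen by the adversary. The capacity-achieving scheme of Bellare and Tessaro [1] rests on a lemma that removes this difference. This paper determines the scope of that lemma.

**The reduction.** An encryption function $\mathcal E(R,M)$, with coins $R$ and message $M$, is *separable and message linear* if it has the form $F(R)\oplus L(M)$, where $L$ is linear and $F$ is any function with $F(0)=0$. We abbreviate this to *separable*. It is *linear* if $F$ is linear too. Wyner's coset codes are linear. So, for each seed, is the scheme of [1] with its finite-field extractor and a linear code.

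Lemma 5.6 of [1] concerns a separable scheme whose ciphertext bits reach the adversary through a symmetric channel. It bounds the distinguishing (ds) advantage, which is within a factor two of the semantic advantage, by twice the random-message (rds) advantage.

**Previous work.** A mutual-information version of the reduction is in [2], and a version for non-identical symmetric channels is in [10]. These results give sufficient conditions, all of them symmetry conditions. We know of no converse. The separation of the two security notions in [2] uses a scheme outside the class. Section 5.5 of [1] leaves open even the case of symmetric channels with $l$-bit inputs.

**The question.** Does the reduction need a symmetric channel, or does only its proof? A linear scheme encrypts a message as a random element of a coset. Can a memoryless channel make almost all cosets look alike, yet give one of them away?

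**Our results.** Throughout, the adversary's channel is memoryless, with inputs in $\{0,1\}^l$ and finitely many outputs. Call it *safe* for a class of schemes if vanishing rds advantage implies vanishing ds advantage in that class. Say that it *breaks* the class if some schemes in the class have rds advantage tending to $0$ and ds advantage tending to $1$.

1. A channel is safe for separable schemes if and only if it is invariant under XOR translations. Every other channel breaks them, by polynomial-time schemes with exponentially small errors. Over such a channel a separable scheme can leak any chosen function of the message and, up to arbitrarily small error, nothing more (Theorem 4.1).

2. For linear schemes there is again nothing between being safe and breaking the class. The boundary is described by two numbers attached to a binary-input channel, its *leakage* $\rho$ and its *skew* $\sigma$. If every one-bit linear scheme induces a channel with $\sigma^2\le\rho$, then $\mathbf{Adv}^{\rm ds}=O((\mathbf{Adv}^{\rm rds})^{1/4})$ for all linear schemes. Otherwise linear schemes can expose any chosen set of messages and hide the rest (Theorem 5.1).

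3. Linear schemes are broken by every asymmetric channel with two inputs and two outputs, however close it is to a binary symmetric channel. They are also broken by almost every channel with at least two outputs, and by an explicit symmetric channel for each $l\ge2$ (Theorem 5.6).

4. Some asymmetric channels are safe for linear schemes. Suppose bit $x$ is erased with probability $e_x$, where $e_0\ne e_1$. If $e_0,e_1\le1/2$ then $\mathbf{Adv}^{\rm ds}\le4\,\mathbf{Adv}^{\rm rds}$. If $e_0,e_1\ge1/2$ the channel breaks linear schemes (Theorem 5.8). So giving the adversary *more* noise can destroy the reduction.

The linear counterexamples use a random matrix, and we make no efficiency claim for them. They are built for the purpose and are not attacks on the particular scheme of [1].

**A concrete instantiation.** Take the Z-channel that turns $1$ into $0$ with probability $1/2$. Encode a bit $u$ as a random string $a$ of even length $N$ and parity $u$. Send either $a$ or its complement, at random.

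The output says almost nothing about $u$: the divergence is of order $3^{-N}$. However, the *amount* of information it carries about $a$ depends on $u$, by roughly $2^{-N/2}$. Over $2.5^N$ blocks, the total leakage about $u$ still vanishes, while the two amounts of information separate by many standard deviations.

Now draw the strings $a$ from a coset of a linear code whose rate lies between the two amounts. For one value of $u$ the adversary can detect the code. For the other she sees pure noise. Thresholds of this kind compute nonlinear functions of a message, such as the test $M=0$.

**Related work.** Appendix A discusses other work and credits the techniques we borrow.

# 2 Preliminaries

**Basic notation.** We write $\mathbf{SD}$ for statistical distance, and $\chi^2(P\|Q)=\sum_zP(z)^2/Q(z)-1$. Recall that $\mathbf{SD}\le\sqrt{\chi^2}$ and that $1+\chi^2$ is multiplicative over products. Linearity is over $\mathrm{GF}(2)$, and $\mathrm i=\sqrt{-1}$.

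**Channels.** Let $G=\{0,1\}^l$. A channel $W\colon G\to\mathcal Z$ has transition probabilities $W(z|x)$ and *columns* $w_z=(W(z|x))_{x\in G}$. The set $\mathcal Z$ is finite. We write $W^n$ for $n$ independent uses. As in [1], $W$ is *symmetric* if its columns can be split into groups such that, within each group, the rows are permutations of one another and so are the columns.

Deleting zero columns and merging outputs with proportional columns loses no information. We call the result the *reduced* channel. We call $W$ *translation invariant* if, for each $\Delta\in G$, the map $x\mapsto x\oplus\Delta$ permutes the columns of the reduced channel. Symmetric binary-input channels have this property, and so do channels that XOR independent noise onto the input.

**Binary-input channels.** Let $V$ have output distributions $V_0,V_1$. Put $Q=(V_0+V_1)/2$, discard outputs with $Q(z)=0$, and define $\theta(z)\in[-1,1]$ by
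$$V_x(z)=Q(z)\,\big(1+(-1)^x\theta(z)\big).$$
The *leakage* of $V$ is $\rho(V)=\mathbf E_Q[\theta^2]$. Its Bhattacharyya coefficient is $\beta(V)=\sum_z\sqrt{V_0(z)V_1(z)}=\mathbf E_Q\sqrt{1-\theta^2}$. Since $\mathbf{SD}(V_0;V_1)=\mathbf E_Q|\theta|$, we have
$$\rho/2\le1-\beta\le\rho,\qquad 1-\beta\le\mathbf{SD}(V_0;V_1)\le\sqrt\rho .\tag{1}$$
We also define
$$S_V(\tau)=\sum_z\sqrt{V_0(z)V_1(z)}\;\sin\Big(\tau\ln\frac{V_0(z)}{V_1(z)}\Big),$$
omitting terms with $V_0(z)V_1(z)=0$. The *skew* of $V$ is $\sigma(V)=\sup_{\tau\in\mathbb R}|S_V(\tau)|$. It is at most $1$, and it vanishes for symmetric channels.

Two operations will recur.

- The channel $V^{\oplus m}$ sends $m$ random bits, whose XOR is the input, through $V^m$. Its $Q$ is the product distribution and its $\theta$ is the product of the individual $\theta$'s. Hence $\rho(V^{\oplus m})=\rho(V)^m$.
- The channel $V^{\times t}$ sends the input through $V$ independently $t$ times. Hence $\beta(V^{\times t})=\beta(V)^t$.

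# 3 Encryption and Security

**Advantages.** An encryption function $\mathcal E\colon\{0,1\}^r\times\{0,1\}^b\to G^n$ induces the channel $T(M)=W^n(\mathcal E(R,M))$, where $R$ is uniform. Let $\mathsf U$ be a uniform message and put $d(M)=\mathbf{SD}(T(M);T(\mathsf U))$. The advantages of [1] are
$$\mathbf{Adv}^{\rm ds}(\mathcal E;W)=\max_{M_0,M_1}\mathbf{SD}(T(M_0);T(M_1)),\qquad \mathbf{Adv}^{\rm rds}(\mathcal E;W)=2^{-b}\sum_Md(M).$$
By the triangle inequality, for every distribution $P$,
$$\mathbf{Adv}^{\rm ds}\le2\max_Md(M),\qquad \mathbf{Adv}^{\rm rds}\le2\cdot2^{-b}\sum_M\mathbf{SD}(T(M);P).\tag{2}$$

Our counterexamples have $\mathbf{Adv}^{\rm rds}\le2^{-\Omega(b)}$. Fano's inequality gives $\mathbf I(\mathsf U;T(\mathsf U))\le b\epsilon+h_2(\epsilon)$, where $\epsilon=\mathbf{Adv}^{\rm rds}$ and $h_2$ is the binary entropy. So they also meet the classical notion of strong secrecy.

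**Seeds.** The counterexamples use no seed. Our upper bounds hold for each value of a public seed. They therefore pass, by concavity, to the seeded advantages of [1].

**Decryption and rate.** The reduction does not involve the receiver, and we will not mention her again. Nothing is lost by this. Take any RDS-secure scheme of the class with growing message length, and append an independent counterexample applied to a slowly growing prefix of the message. The result stays in the class and has the same decryption error and asymptotic rate. It is RDS-secure by (2), and its ds advantage tends to $1$.

# 4 Separable Encryption

We begin with the class for which the reduction was stated. Here it has an exact converse.

**Theorem 4.1 [Separable schemes]** *Let $W\colon G\to\mathcal Z$ be a channel.*

1. *If $W$ is translation invariant, then $\mathbf{Adv}^{\rm ds}(\mathcal E;W)\le2\,\mathbf{Adv}^{\rm rds}(\mathcal E;W)$ for all separable $\mathcal E$.*
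2. *Otherwise, for every function $f$ on $\{0,1\}^b$ and every $\epsilon>0$, there are a separable $\mathcal E$, a decoder $\mathcal D$ and a simulator $\mathcal S$ such that, for all $M$,*
$$\Pr[\mathcal D(T(M))\ne f(M)]\le\epsilon,\qquad \mathbf{SD}(T(M);\mathcal S(f(M)))\le\epsilon .$$
*There is also a polynomial-time separable scheme on $k$-bit messages with $\mathbf{Adv}^{\rm rds}\le2^{-\Omega(k)}$ and $\mathbf{Adv}^{\rm ds}\ge1-2^{-\Omega(k)}$.*

Part 1 is essentially the argument of [1]. For Part 2, we build a small wiretap code in which the adversary plays both roles. She is the legitimate receiver when the codeword is sent as it is, and the eavesdropper when it is translated. A message bit can then switch her access on or off.

**Lemma 4.2 [Gates]** *Suppose $W$ is not translation invariant. There are $\Delta\in G$ and, for each $k$, a randomized map $\mathsf{Gate}\colon\{0,1\}\to G^n$, computable in time $\mathrm{poly}(k)$, with the following property. The distributions of $W^n(\mathsf{Gate}(0))$ and $W^n(\mathsf{Gate}(1))$ are at distance at least $1-2^{-k}$. If $\Delta$ is XORed onto every input symbol, they are at distance at most $2^{-k}$.*

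**Proof:** Assume $W$ is reduced. Choose a $\Delta$ that does not permute its columns, and let $W'(x)=W(x\oplus\Delta)$. Define
$$\Phi_W(p,v)=\sum_z\frac{\langle v,w_z\rangle^2}{\langle p,w_z\rangle}.$$
Let $p$ be a distribution on $G$ with full support, and let $v$ be a small vector whose entries sum to zero. Then $\Phi_W(p,v)$ is the leakage of the binary-input channel that, on input $c$, feeds $W$ a sample from $p+(-1)^cv$.

Suppose that $\Phi_W=\Phi_{W'}$ on all such pairs. The columns of a channel sum to the all-ones vector, so adding $sp$ to $v$ adds $s^2$ to both sides. By homogeneity the two sides then agree for all $v$ and all positive $p$. So they are the same rational function.

Fix a column $w$ of $W$. Multiply both sides by $\langle p,w\rangle$, and let $p$ tend to a generic point of the hyperplane $w^\perp$. The left side tends to $\langle v,w\rangle^2$. The right side tends to $\mu\langle v,w\rangle^2$ if $W'$ has a column $\mu w$, and to $0$ if it has no such column. Hence every column of $W$ is a column of $W'$, contrary to the choice of $\Delta$.

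So the two leakages differ for some $(p,v)$, which we may take to be dyadic. Translating $p$ and $v$ by $\Delta$ exchanges them. We thus obtain a channel $V$ over $W$, and the corresponding channel $V'$ over $W'$, with $\rho(V')<\gamma<\rho(V)$ for some $\gamma$.

Apply $\oplus m$ and then $\times t$, with $t=\lceil\gamma^{-m}\rceil$. By (1), the distance between the two output distributions is at least $1-(1-\rho(V)^m/2)^t$ for $V$, and at most $\sqrt{2t\rho(V')^m}$ for $V'$. For a large constant $m$, the first exceeds $2/3$ and the second is below $1/3$.

The Polarization Lemma of Sahai and Vadhan [14] now applies. It gives one sequence of $\oplus$ and $\times$ operations, of total size $\mathrm{poly}(k)$, that turns distance at least $2/3$ into at least $1-2^{-k}$, and distance at most $1/3$ into at most $2^{-k}$. ∎

**Proof of Theorem 4.1:** For Part 1, assume $W$ is reduced. Adding $L(M')$ to the ciphertext acts on the output by a permutation. This permutation takes $T(M)$ to $T(M\oplus M')$ and fixes the distribution of $T(\mathsf U)$. So $d$ is constant, and (2) gives the bound.

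For Part 2, let $(K_{j,c})$, for $j\le b$ and $c\in\{0,1\}$, be a random array of $\kappa$-bit *labels*. We first show how to give the adversary $K_{1,M[1]},\dots,K_{b,M[b]}$ and nothing else.

The rows of $W$ are not all equal, so we may fix $x_0,x_1$ such that $W(x_0)$ and $W(x_0\oplus x_1)$ have different distributions. The sender picks the labels and a uniform pad $P\in\{0,1\}^b$, and sets $Y=M\oplus P$. For each $j$ she sends:

- $\Theta(k)$ copies of the symbol $x_0\oplus Y[j]\cdot x_1$;
- for each $c\in\{0,1\}$ and each bit $y$ of $K_{j,\,c\oplus P[j]}$, a fresh sample of $\mathsf{Gate}(y)$, with $(Y[j]\oplus c)\cdot\Delta$ XORed onto every symbol.

The ciphertext has the form $F(R)\oplus L(M)$ with $L$ linear. We enforce $F(0)=0$ by redefining $F$ at that one point. This costs $2^{-r}$ in distance, and we may assume $r\ge k$.

The first item reveals $Y$. The gates with $c=Y[j]$ are untranslated and reveal $K_{j,M[j]}$. Every other gate can be replaced by a translated $\mathsf{Gate}(0)$ at a cost of $2^{-k}$. Moreover, $Y$ is uniform and independent of the labels. So, up to error $O(b\kappa2^{-k})$, the selected labels can be decoded from the adversary's view, and the view can be simulated from them.

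It remains to choose the labels. For the polynomial-time scheme take $b=\kappa=k$. Let all labels be uniform subject to $\bigoplus_jK_{j,0}=0^k$. The selected labels XOR to zero if $M=0^k$, and are uniform and independent otherwise. Together with (2), this gives both advantage bounds.

For general $f$, divide each label into $2^b$ slots, and pick a second uniform pad $P'$. For each $v\in\{0,1\}^b$, fill slot $v\oplus P'$ of all labels uniformly, subject to the condition that the entries of $K_{1,v[1]},\dots,K_{b,v[b]}$ XOR to $0^k\|f(v)$. Among the selected labels, one uniformly placed slot holds random shares of $0^k\|f(M)$, and everything else is uniform. This distribution depends only on $f(M)$, and it determines $f(M)$ except with probability $2^{b-k}$. Since $\kappa=O(k)$ for fixed $f$, a large $k$ completes the proof. ∎

**An example.** Consider 8-PSK with hard decisions, where $W(z|x)$ is a strictly decreasing function of the circular distance between $x$ and $z$. This channel is symmetric, but no labeling of the eight points by $\{0,1\}^3$ makes it translation invariant. A translation that permutes the columns must preserve adjacency on the circle. If $x,x'$ are the neighbors of $0$, invariance would make $0,x,x\oplus x',x'$ a 4-cycle inside an 8-cycle.

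# 5 Linear Encryption

The construction above puts all of its logic into the nonlinear mask $F$. A linear scheme has no such place, so any nonlinearity has to come from the channel. This section contains our main result.

A *gadget* of $W$ is a binary-input channel induced by a linear encryption function with $b=1$. If $V$ is a gadget, so are $V^{\oplus m}$ and $V^{\times t}$.

**Theorem 5.1 [Zero-one law]** *There is an absolute constant $C$ such that the following holds for every channel $W\colon G\to\mathcal Z$.*

1. *If every gadget $V$ of $W$ has $\sigma(V)^2\le\rho(V)$, then $\mathbf{Adv}^{\rm ds}(\mathcal E;W)\le C\cdot\mathbf{Adv}^{\rm rds}(\mathcal E;W)^{1/4}$ for all linear $\mathcal E$.*
2. *If some gadget has $\sigma(V)^2>\rho(V)$, then for every $b$, every $A\subseteq\{0,1\}^b$ and every $\epsilon>0$, there are a linear $\mathcal E$ and a distribution $Q^*$ such that*
$$\mathbf{SD}(T(M);Q^*)\le\epsilon\ \text{ for } M\notin A,\qquad \mathbf{SD}(T(M);Q^*)\ge1-\epsilon\ \text{ for } M\in A .$$

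In the second case, take $A=\{0^b\}$ and $\epsilon=2^{-b}$. Then $\mathbf{Adv}^{\rm rds}\le4\cdot2^{-b}$ and $\mathbf{Adv}^{\rm ds}\ge1-2\cdot2^{-b}$, so $W$ breaks linear schemes.

## 5.1 The Block Construction

We need a block that hides a parity bit, but whose information content depends on that bit. An expected sum of per-symbol terms cannot depend on a parity. We create a non-additive term by complementing the whole block at random.

Fix a binary-input channel $V$, with its $Q$, $\rho$, $S$ and $\sigma$. For even $N\ge2$, the *block channel* maps $a\in\{0,1\}^N$ to $V^N(a\oplus s\cdot1^N)$, where $s$ is a fresh uniform bit. Let $B(z|a)$ be its transition probabilities, and put
$$\imath(a,z)=\ln\frac{B(z|a)}{Q^N(z)} .$$
Let $a$ be uniform among the strings of parity $u$, and let $Z$ be the block output. Write $P_{N,u}$ for the distribution of $Z$, and $I_{N,u}=\mathbf E[\imath(a,Z)]$. This is an average of relative entropies, so $I_{N,u}\ge0$.

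**Lemma 5.2 [Blocks]** *We have $\chi^2(P_{N,u}\|Q^N)=\rho^N$ and $\mathbf E[\imath(a,Z)^2]\le N^2+2$. Furthermore,*
$$I_{N,0}-I_{N,1}=(-1)^{N/2}\,\delta_N,\qquad\text{where}\quad \delta_N=2\int_{-\infty}^{\infty}\frac{S(\tau)^N}{(1+4\tau^2)\cosh\pi\tau}\,d\tau .$$
*In particular $0\le\delta_{N+2}\le\delta_N\le2$, and $\delta_N^{1/N}\to\sigma$.*

**Proof:** Since $N$ is even, $X=a\oplus s\cdot1^N$ is uniform among the strings of parity $u$. So $P_{N,u}$ is the output of $V^{\oplus N}$ on $u$, which gives the first claim. The second follows from $\imath\le N\ln2$ and $\Pr[\imath<-y]\le\exp(-y)$.

For the third, note that $B(\cdot|a)=B(\cdot|X)$. Now let $X$ be uniform on all of $\{0,1\}^N$, and let $Z=V^N(X)$. Then
$$I_{N,0}-I_{N,1}=2\,\mathbf E\big[(-1)^{\sum_jX_j}\,\imath(X,Z)\big].$$
With $\Lambda_j=V_{X_j\oplus1}(Z_j)/V_{X_j}(Z_j)$, we have
$$\imath(X,Z)=\sum_j\ln\frac{V_{X_j}(Z_j)}{Q(Z_j)}-\ln2+\ln\Big(1+\prod_j\Lambda_j\Big).$$
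The pairs $(X_j,Z_j)$ are independent and $N\ge2$. So only the last term is correlated with the parity.

We factor this term using the Mellin inversion formula
$$\ln(1+y)=\frac1{2\pi\mathrm i}\int_{\Re\zeta=1/2}\frac{\pi\,y^\zeta}{\zeta\sin\pi\zeta}\,d\zeta=\int_{-\infty}^\infty\frac{y^{1/2+\mathrm i\tau}}{(1+2\mathrm i\tau)\cosh\pi\tau}\,d\tau .$$
For $0<y<1$, the residues at $\zeta=1,2,\dots$ give the Taylor series of the left side. The formula extends to all $y>0$ by analyticity, and it is trivial at $y=0$.

Writing $\ell(z)=\ln(V_0(z)/V_1(z))$, we compute
$$\mathbf E\big[(-1)^{X_j}\Lambda_j^{1/2+\mathrm i\tau}\big]=\frac12\sum_z\sqrt{V_0(z)V_1(z)}\,\big(e^{-\mathrm i\tau\ell(z)}-e^{\mathrm i\tau\ell(z)}\big)=-\mathrm i\,S(\tau).$$
By independence,
$$I_{N,0}-I_{N,1}=2\int_{-\infty}^\infty\frac{(-\mathrm i)^NS(\tau)^N}{(1+2\mathrm i\tau)\cosh\pi\tau}\,d\tau .$$
The function $S^N$ is even, so we may replace $1/(1+2\mathrm i\tau)$ by its even part $1/(1+4\tau^2)$. This proves the formula.

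The integrand of $\delta_N$ is nonnegative, $|S|\le1$, and $\int d\tau/\cosh\pi\tau=1$. This gives the inequalities. Finally, $\delta_N^{1/N}$ is the $L^N$ norm of the continuous function $S$ under a finite measure of full support, so it tends to $\sup|S|$. ∎

## 5.2 Exposing a Set of Messages

We prove Part 2 of Theorem 5.1. Let $V$ be a gadget with $\sigma^2>\rho$. It suffices to give a linear scheme over $V$, since we can then encode each of its bits with the gadget, using fresh coins.

Fix $b$ and $A$. All asymptotics below refer to $N\to\infty$ through multiples of $4$.

**The blocks.** Expand the indicator of $A$ as
$$1_A(M)=\sum_{w\in\{0,1\}^b}c_w(-1)^{\langle w,M\rangle},\qquad|c_w|\le1 .$$
Put $\delta=\delta_{N+2}$ and $D=N^3/\delta$, so that $D\to\infty$. Let $N_w=N$ if $c_w\ge0$, and $N_w=N+2$ otherwise. We use
$$n_w=\lfloor2D|c_w|/\delta_{N_w}\rfloor$$
blocks of length $N_w$ whose parity will be $\langle w,M\rangle$. The total number of blocks is $n\le2^{b+1}D/\delta$.

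By Lemma 5.2, the choice of $N_w$ gives $I_{N_w,0}-I_{N_w,1}$ the sign of $c_w$. Put $J=\sum_wn_w(I_{N_w,0}+I_{N_w,1})/2\ge0$. Rounding $n_w$ costs at most $\delta_{N_w}/2\le1$, so
$$\Big|\sum_wn_w\,I_{N_w,\langle w,M\rangle}-J-D\cdot1_A(M)\Big|\le2^b.\tag{3}$$

**Encryption.** Let $H$ be the space of strings that have even parity in every block. Let $p(M)$ have $\langle w,M\rangle$ in the first position of each block assigned to $w$, and zeros elsewhere. Put $r=\lceil(J+D/2)/\ln2\rceil$, and fix a linear map $\Gamma\colon\{0,1\}^r\to H$.

To encrypt $M$, pick a uniform $R$ and compute
$$a(R,M)=\Gamma(R)\oplus p(M).$$
Then complement each block independently with probability $1/2$. This is linear in the message and the coins.

**Security and insecurity.** We choose $\Gamma$ uniformly at random and bound the expected distances. From now on $B$ denotes the product of the block channels, $\imath$ the sum of their information densities, and $Q^*$ the product of copies of $Q$.

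We condition on $R\ne0$, which changes $T(M)$ by $2^{-r}=o(1)$. The $L=2^r-1$ remaining strings $a(R,M)$ are pairwise independent and uniform on $H\oplus p(M)$.

Let $a$ be uniform on this coset and let $Z$ be the resulting output. The blocks are then independent. By Lemma 5.2, the variance of $\imath(a,Z)$ is
$$O(nN^2)=O(DN^2/\delta)=O(D^2/N).$$
So (3) and Chebyshev's inequality give
$$\Pr\big[\,|\imath(a,Z)-J-D\cdot1_A(M)|\ge D/4\,\big]=o(1).\tag{4}$$

*The case $M\notin A$.* Let $P_M$ be the distribution of $Z$, and put $\gamma=J+D/4$. We have $T(z|M)=L^{-1}\sum_{R\ne0}B(z|a(R,M))$. Split each term according to whether $\imath>\gamma$. Bound the terms above the threshold by their total mass, and the others by their variance, using pairwise independence:
$$\begin{aligned}\mathbf E_\Gamma\sum_z|T(z|M)-P_M(z)|&\le2\Pr[\imath>\gamma]+\sum_z\sqrt{\mathbf E_a\big[B(z|a)^2\,1_{\imath(a,z)\le\gamma}\big]/L}\\&\le2\Pr[\imath>\gamma]+\sum_z\sqrt{e^\gamma\,Q^*(z)P_M(z)/L}\\&\le2\Pr[\imath>\gamma]+\sqrt{e^\gamma/L}.\end{aligned}$$
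This is $o(1)$ by (4) and the choice of $r$.

Next, $P_M$ is a product over blocks, so $\chi^2(P_M\|Q^*)\le(1+\rho^N)^n-1$. Here
$$n\rho^N=O\big(N^3\rho^N/\delta_{N+2}^2\big)=o(1),$$
because $\delta_{N+2}^{1/N}\to\sigma$ and $\sigma^2>\rho$. Hence $\mathbf E_\Gamma\,\mathbf{SD}(T(M);Q^*)=o(1)$.

*The case $M\in A$.* Put $\gamma'=J+3D/4$. Let $\mathcal Y$ be the set of $z$ such that $\imath(a(R,M),z)>\gamma'$ for some $R\ne0$. Each $R$ contributes at most $e^{-\gamma'}$ to $Q^*(\mathcal Y)$, so $Q^*(\mathcal Y)\le2e^{-D/4}$. By (4), applied to the string actually chosen by the sender, $\mathbf E_\Gamma\Pr[T(M)\in\mathcal Y]=1-o(1)$. Hence $\mathbf E_\Gamma\,\mathbf{SD}(T(M);Q^*)=1-o(1)$.

There are only $2^b$ messages. So for large $N$ a single $\Gamma$ works for all of them. ∎

## 5.3 Security When No Gadget Is Skewed

For Part 1 we show that one exceptional message is enough to imitate a Z-channel. The first step is that an approximate imitation suffices.

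**Lemma 5.3** *There is an absolute constant $\eta\in(0,1)$ with the following property. Let $\mathbf{SD}(P;P')\ge1-\eta$. Suppose one output distribution of $V$ is within $\eta$ of $P$, and the other is within $\eta$ of $(P+P')/2$. Then $\sigma(V)^2>\rho(V)$.*

**Proof:** Put $\tau_0=\pi/(2\ln2)$. Suppose first that $P,P'$ have disjoint supports and the outputs are exactly $P$ and $(P+P')/2$. Then $\rho(V)=1/3$ and $S_V(\tau_0)^2=1/2$.

In general, $P$ and $P'$ are within $\eta$ of distributions with disjoint supports. So the outputs of $V$ are within $2\eta$ of this ideal case.

Both $\rho(V)$ and $S_V(\tau_0)$ have the form $\sum_zg(V_0(z),V_1(z))$, with $g$ continuous on $[0,\infty)^2$ and homogeneous of degree one. For any $\xi>0$, such a $g$ is within $\xi\cdot(x+y)$ of a homogeneous Lipschitz function of $(x,y)$. Both sums are therefore uniformly continuous in statistical distance, independently of the output alphabet. A small enough $\eta$ preserves the strict inequality. ∎

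**Lemma 5.4** *There is an absolute constant $c$ such that the following holds if every gadget of $W$ has $\sigma^2\le\rho$. Let $\mathcal E$ be linear, and consider the list of messages $0,M_1,M_2,M_1\oplus M_2$. If one entry has $d=d_1$ and the other three have $d\le d_2$, then $d_1^2\le c\,d_2$.*

**Proof:** Assume $d_1>0$, and put $t=\lceil2\ln(2/\eta)/d_1^2\rceil$. Consider the gadget that, on input $u$, picks a uniform bit $s$ and sends $t$ independent encryptions of $uM_1\oplus sM_2$.

Let $P$ be the $t$-fold product of the distribution of $T(\mathsf U)$. Let $P'$ be the $t$-fold product of the output distribution of the distinguished entry. By Hoeffding's inequality,
$$\mathbf{SD}(P;P')\ge1-2\exp(-td_1^2/2)\ge1-\eta .$$
The outputs of the gadget are within $td_2$ of $P$ and of $(P+P')/2$. Lemma 5.3 therefore forces $td_2>\eta$. Since $t=O(1/d_1^2)$, the claim follows. ∎

**Proof of Theorem 5.1, Part 1:** Let $\epsilon=\mathbf{Adv}^{\rm rds}(\mathcal E;W)$. By averaging, there are $M_1,M_2$ with $d(M_1)+d(M_2)+d(M_1\oplus M_2)\le3\epsilon$. Lemma 5.4 gives $d(0)^2\le3c\epsilon$.

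Now let $M_1$ be arbitrary. By averaging, some $M_2$ has $d(M_2)+d(M_1\oplus M_2)\le2\epsilon$. Lemma 5.4 gives
$$d(M_1)^2\le c\max(d(0),2\epsilon)=O(\sqrt\epsilon).$$
We conclude by (2). ∎

## 5.4 Instantiating the Criterion

A nearly symmetric channel need not itself satisfy $\sigma^2>\rho$. We show that XOR sharing can drive the leakage down exponentially faster than the squared skew. Define
$$\lambda(V)=\sup_{\tau\in\mathbb R}\Big|\mathbf E_Q\big[\mathrm{sgn}(\theta)\,|\theta|^{\mathrm i\tau}\big]\Big|,$$
where outputs with $\theta=0$ contribute zero.

**Lemma 5.5** *If $\lambda(V)^2>\rho(V)$, then $\sigma(V^{\oplus m})^2>\rho(V^{\oplus m})$ for all large $m$.*

**Proof:** Let $V$ have $q$ outputs, and write $\lambda=\lambda(V)$ and $\rho=\rho(V)$. Let $\Theta$ be the product of $m$ independent copies of $\theta$ under $Q$. For $y\in(0,1]$, put
$$\nu(y)=\Pr[\Theta=y]-\Pr[\Theta=-y].$$
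This is nonzero for at most $(m+1)^q$ values of $y$.

The sum $\sum_y\nu(y)y^{\mathrm i\tau}$ is the $m$-th power of the expectation defining $\lambda$. So $\sum_y|\nu(y)|\ge\lambda^m$. Using $\sqrt{1-y^2}\ge1-y^2$ and $\mathbf E[\Theta^2]=\rho^m$, we get
$$\sum_y|\nu(y)|\sqrt{1-y^2}\ge\lambda^m-\rho^m .$$
On the other hand,
$$S_{V^{\oplus m}}(\tau)=\sum_{y<1}\nu(y)\sqrt{1-y^2}\,\sin\Big(\tau\ln\frac{1+y}{1-y}\Big).$$
The frequencies are distinct and positive. So the mean square of this function over the real line is half the sum of its squared coefficients. By the Cauchy–Schwarz inequality,
$$\sigma(V^{\oplus m})^2\ge\frac{(\lambda^m-\rho^m)^2}{2(m+1)^q}.$$
Since $\lambda\ge\lambda^2>\rho$, this exceeds $\rho^m$ for large $m$. ∎

**Theorem 5.6 [Channels that break linear schemes]** *Each of the following falls under Part 2 of Theorem 5.1.*

1. *Every channel with two inputs and two outputs that is not symmetric.*
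2. *Lebesgue-almost every channel $\{0,1\}^l\to\mathcal Z$, for each $l\ge1$ and each finite $\mathcal Z$ with $|\mathcal Z|\ge2$.*
3. *For each $l\ge2$, the symmetric channel that reads its input as an integer in binary and adds noise $j\in\{0,\dots,2^l-1\}$ modulo $2^l$, with $\Pr[j]$ proportional to $2^{-j}$.*

**Proof:** For Item 1, the rows differ and $\mathbf E_Q[\theta]=0$. So $\theta$ takes two values $\theta_1>0>-\theta_2$. If $\theta_1=\theta_2$ then $Q$ is uniform and the channel is symmetric. Hence $\theta_1\ne\theta_2$, and in particular $\rho<1$. Choosing $\tau$ with $(\theta_1/\theta_2)^{\mathrm i\tau}=-1$ shows that $\lambda=1$. Lemma 5.5 applies.

For Item 2, let $V$ be the gadget that restricts $W$ to the input $0$ and one other input. Every vector in $(-1,1)^{\mathcal Z}$ with entries of both signs occurs as $\theta$ for some channel. So for each nonzero integer vector $(n_z)$, the product $\prod_z\theta(z)^{2n_z}$ is a nonconstant rational function of the channel. It equals $1$ only on a null set.

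Thus, for almost every channel, $0<|\theta(z)|<1$ for all $z$, and the numbers $\ln|\theta(z)|$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, we can make $|\theta(z)|^{\mathrm i\tau}$ arbitrarily close to $\mathrm{sgn}\,\theta(z)$ for all $z$ at once. So $\lambda=1>\rho$.

For Item 3, the transition matrix is circulant, hence symmetric. Restrict it to the inputs $0$ and $1$. The likelihood ratio $V_0(z)/V_1(z)$ equals $1/2$ for $z\ne0$, and $2^{2^l-1}$ for $z=0$. The reduced gadget thus has two outputs. It is not symmetric when $l\ge2$, so Item 1 applies to it. ∎

## 5.5 Safe Channels Without Symmetry

Theorem 5.6 might suggest that the separable and linear classes have the same safe channels. They do not. The tool is a version of the reduction that holds on every channel, with one extra term.

Define the *companion* $W^\sharp$ of $W$ as follows. On input $x$, it draws $z\leftarrow W(x)$ and outputs only the vector of ratios
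$$\big(W(z|x\oplus\Delta)/W(z|x)\big)_{\Delta\in G}.$$
This records the shape of the adversary's likelihood function, as seen from the true input. For XOR noise, its distribution does not depend on $x$.

**Theorem 5.7 [General reduction]** *For every channel $W$ and every linear $\mathcal E$,*
$$\mathbf{Adv}^{\rm ds}(\mathcal E;W)\le2\,\mathbf{Adv}^{\rm rds}(\mathcal E;W)+2\,\mathbf{Adv}^{\rm rds}(\mathcal E;W^\sharp).$$

**Proof:** Let $\mathsf M$ be a uniform message, $X=\mathcal E(R,\mathsf M)$ and $Z=W^n(X)$. Put $f_z(M)=T(z|M)/\Pr[Z=z]$. Define a random function $\phi$ on messages by $\phi(M')=f_Z(\mathsf M\oplus M')$. By linearity,
$$T(Z\,|\,\mathsf M\oplus M')=2^{-r}\sum_{R'}W^n\big(Z\,|\,X\oplus\mathcal E(R',M')\big).$$
Divide this by $W^n(Z|X)$, and then normalize it to have mean one over $M'$. The result is $\phi$, and it has been computed from the output of $(W^\sharp)^n$ on $X$ alone.

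So if $\mathsf U$ is an independent uniform message, $(\mathsf M,\phi)$ and $(\mathsf U,\phi)$ are at distance at most $\epsilon^\sharp=\mathbf{Adv}^{\rm rds}(\mathcal E;W^\sharp)$. For any fixed $M_0$,
$$d(M_0)=\mathbf E\big[(1-f_Z(M_0))_+\big]=\mathbf E\big[(1-\phi(M_0\oplus\mathsf M))_+\big]\le\mathbf E\big[(1-\phi(M_0\oplus\mathsf U))_+\big]+\epsilon^\sharp .$$
The last expectation is $f_Z$ tested at an independent uniform message, so it equals $\mathbf{Adv}^{\rm rds}(\mathcal E;W)$. We conclude by (2). ∎

Let $\mathsf{AEC}_{e_0,e_1}$ be the channel that erases bit $x$ with probability $e_x$ and otherwise outputs it. For $e_0\ne e_1$ it is not translation invariant, so it breaks separable schemes.

**Theorem 5.8 [A threshold for erasures]** *Let $W=\mathsf{AEC}_{e_0,e_1}$ with $e_0\ne e_1$.*

1. *If $e_0,e_1\le1/2$, then $\mathbf{Adv}^{\rm ds}(\mathcal E;W)\le4\,\mathbf{Adv}^{\rm rds}(\mathcal E;W)$ for all linear $\mathcal E$.*
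2. *If $e_0,e_1\ge1/2$, then $W$ falls under Part 2 of Theorem 5.1.*

The proof uses the following fact, proved in Appendix B.

**Lemma 5.9** *Let $0<y<1$ and $\ell_j=\ln\frac{1+y^j}{1-y^j}$. For infinitely many $m$, the number $\ell_m$ is not a rational combination of $\ell_1,\dots,\ell_{m-1}$.*

**Proof of Theorem 5.8:** On input $x$, the companion outputs the ratio $e_{x\oplus1}/e_x$ with probability $e_x$, and the ratio $0$ otherwise. In Part 1 the adversary can simulate this. When she sees $x$ unerased, she outputs $e_{x\oplus1}/e_x$ with probability $e_x/(1-e_x)\le1$. In all other cases she outputs $0$. So $\mathbf{Adv}^{\rm rds}(\mathcal E;W^\sharp)\le\mathbf{Adv}^{\rm rds}(\mathcal E;W)$, and Theorem 5.7 applies.

For Part 2, put $\bar e=(e_0+e_1)/2$ and $y=|e_0-e_1|/(e_0+e_1)\in(0,1)$. The erasure symbol has $Q$-probability $\bar e$ and $|\theta|=y$. The other outputs have $|\theta|=1$. Hence
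$$\rho=\rho(W)=1-\frac{2e_0e_1}{e_0+e_1}<\frac12<\bar e .$$
Let $V=W^{\oplus m}$, with $m$ as in Lemma 5.9, and define
$$\psi(\tau)=\sum_z\sqrt{V_0(z)V_1(z)}\,\big(V_0(z)/V_1(z)\big)^{\mathrm i\tau}.$$
An output with no erasures has weight zero in this sum. One with $j\ge1$ erasures has log-likelihood ratio $\pm\ell_j$. Exactly one output has $m$ erasures, and its weight is $h=\bar e^{\,m}\sqrt{1-y^{2m}}$.

No integer relation among $\ell_1,\dots,\ell_m$ involves $\ell_m$. By Kronecker's theorem, we can make $\tau\ell_j$ arbitrarily close to $0$ modulo $2\pi$ for all $j<m$, while prescribing $\tau\ell_m$ as closely as we like. So $\psi(\tau)$ comes arbitrarily close to $\beta(V)-h+\mathrm ih$.

Take $t=\lfloor1/h\rfloor$ and let $m\to\infty$. Then $h\to0$, and $t(1-\beta(V))\le t\rho^m\to0$ because $\rho<\bar e$. Therefore
$$(\beta(V)-h+\mathrm ih)^t\to\exp(-1+\mathrm i).$$
Since $S_{V^{\times t}}$ is the imaginary part of $\psi^t$, we get $\sigma(V^{\times t})\ge\exp(-1)\sin1-o(1)$. By (1), $\rho(V^{\times t})\le2t\rho^m\to0$. So $V^{\times t}$ is a gadget with $\sigma^2>\rho$ for large $m$. ∎

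**Some remarks.** Theorem 5.1 certifies failure by a single finite gadget. It does not give an algorithm that decides whether an arbitrary channel is safe for linear schemes. We have not classified the erasure channels with $e_0<1/2<e_1$, and we do not know whether the exponent $1/4$ is optimal. Continuous output alphabets are outside our results.

# A Related Work

**The reduction and its uses.** Tal and Vardy [15] extend the capacity result of [1] to further symmetric channels. Hänggi, Méndez Veiga and Wang [10] give a reduction for linear schemes over non-identical symmetric channels with alphabets $\mathbb Z/p$. Our alphabets are $\{0,1\}^l$. The binary symmetric case is used in recent finite-length work on coset codes [13].

For general channels, the literature avoids the reduction. Hayashi and Matsumoto [12] and Wiese and Boche [16] design seeded schemes and prove semantic security directly. One can also discard the badly protected messages of a given scheme, although the remaining messages need not form a subspace. Our results show that, on almost every channel, linearity and random-message security alone cannot replace such arguments.

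**Techniques.** That a channel which is not less noisy than another admits a wiretap code against it is due to Csiszár and Körner [6]. Lemma 4.2 applies this idea to a channel and its own translate. Alternating repetition and XOR sharing goes back to Crépeau and Kilian [5] and Sahai and Vadhan [14]. Its use with the quantity $\rho$, also called triangular discrimination, follows Berman, Degwekar, Rothblum and Vasudevan [3]. The labels in Theorem 4.1 are in the style of Yao [18] and of Feige, Kilian and Naor [8].

The truncated second-moment bound in Section 5.2 is the standard proof of channel resolvability [9, 11]. Kronecker's theorem and mean values of trigonometric polynomials can be found in [4]. To our knowledge, the parity-dependent information content of Lemma 5.2, the skew criterion and the companion bound are new.

# B Proof of Lemma 5.9

We use the theorem of Evertse, Schlickewei and Schmidt [7]. If $\mathcal G\le\mathbb C^*$ has finite rank and $a_1,\dots,a_n\in\mathbb C^*$, then $a_1x_1+\dots+a_nx_n=1$ has only finitely many solutions in $\mathcal G^n$ for which no nonempty subsum of the left side vanishes.

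Suppose the lemma is false. Then the $\ell_j$ span a finite-dimensional space over $\mathbb Q$. So $y$ and the numbers $v_j=\exp(\ell_j)$ generate a multiplicative group $\mathcal G$ of finite rank. For every $j$,
$$v_j-v_jy^j-y^j=1 .$$
No subsum vanishes, since $v_j>1>y^j>0$. The triples $(v_j,\,v_jy^j,\,y^j)$ are distinct and lie in $\mathcal G^3$. This contradicts the theorem. ∎

# References

[1] M. Bellare and S. Tessaro. Polynomial-time, semantically-secure encryption achieving the secrecy capacity. arXiv:1201.3160, 2012.

[2] M. Bellare, S. Tessaro and A. Vardy. A cryptographic treatment of the wiretap channel. arXiv:1201.2205, 2012.

[3] I. Berman, A. Degwekar, R. D. Rothblum and P. N. Vasudevan. Statistical difference beyond the polarizing regime. *TCC*, 2019.

[4] H. Bohr. *Almost Periodic Functions*. Chelsea, 1947; and J. W. S. Cassels. *An Introduction to Diophantine Approximation*. Cambridge University Press, 1957.

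[5] C. Crépeau and J. Kilian. Achieving oblivious transfer using weakened security assumptions. *FOCS*, 1988.

[6] I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Trans. Inf. Theory* 24(3), 1978.

[7] J.-H. Evertse, H. P. Schlickewei and W. M. Schmidt. Linear equations in variables which lie in a multiplicative group. *Ann. of Math.* 155, 2002.

[8] U. Feige, J. Kilian and M. Naor. A minimal model for secure computation. *STOC*, 1994.

[9] T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* 39(3), 1993.

[10] E. Hänggi, I. Méndez Veiga and L. Wang. Security for adversarial wiretap channels. arXiv:2404.01760, 2024.

[11] M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory* 52(4), 2006.

[12] M. Hayashi and R. Matsumoto. Secure multiplex coding with dependent and non-uniform multiple messages. *IEEE Trans. Inf. Theory* 62(5), 2016.

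[13] J. Mandalapu, T. Kann, A. Thangaraj and M. R. Bloch. Finite-length empirical comparison of polar, PAC, and invertible-extractor secrecy codes over the wiretap BSC. arXiv:2604.19909, 2026.

[14] A. Sahai and S. Vadhan. A complete problem for statistical zero knowledge. *J. ACM* 50(2), 2003.

[15] I. Tal and A. Vardy. Channel upgrading for semantically-secure encryption on wiretap channels. *ISIT*, 2013.

[16] M. Wiese and H. Boche. Semantic security via seeded modular coding schemes and Ramanujan graphs. arXiv:1811.07798, 2018.

[17] A. D. Wyner. The wire-tap channel. *Bell Syst. Tech. J.* 54(8), 1975.

[18] A. C. Yao. How to generate and exchange secrets. *FOCS*, 1986.
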